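# Locally Smooth Covering Objectives Can Be Polynomially Far from Monotone Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online covering with a non-linear objective has been analysed under two hypotheses. One asks for convexity and a monotone gradient. The other, used by [20] and [12], asks only that the multilinear extension be $(\lambda,\mu)$-locally-smooth. We ask whether the second is still more general when the objective may be replaced by an approximation. For every $\lambda>1$, every $0<\mu<1$ and all large $n$, we construct a monotone $(\lambda,\mu)$-locally-smooth objective on $n$ resources that no supermodular function approximates within a factor below $n^{c}$, where $c=c(\lambda,\mu)>0$. Moreover, for every convex surrogate with monotone gradient and growth exponent at most $\sqrt n/\ln n$, exact integral minimization of the surrogate loses a factor $n^c$ on some instance of row sparsity two. The approximation gap is always at most polynomial, and it is at most $\lambda$ when $\mu=0$. Dropping convexity, in contrast, gains little: a monotone locally smooth multilinear extension that vanishes at the origin is within $\lambda/(1-\mu)$ of a convex function.

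**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** online covering, local smoothness, multilinear extension, supermodular approximation, tree codes

## 1 Introduction

The online primal-dual method for linear covering ([4]) has two well-known extensions to non-linear objectives. [1] treated convex objectives with monotone gradients. [20] assumed instead that the multilinear extension of the objective is *locally smooth*, and [12] built on this assumption to incorporate predictions. Local smoothness requires neither convexity nor a monotone gradient, and it is designed to cover objectives that lack both.

However, competitive analysis tolerates approximation. If an objective is within a constant factor of a function with monotone gradient, one can optimize that function instead. This is the situation for the objectives treated in [12]. Polynomials with non-negative coefficients in non-negative loads are already supermodular, and a submodular function of curvature $\kappa$ is within $1/(1-\kappa)$ of a linear function. These examples suggest a question.

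> Is every locally smooth objective, up to a constant or polylogarithmic factor, an objective with monotone gradient?

A positive answer would reduce one framework to the other. We show that the answer is negative by a polynomial factor, even when $(\lambda,\mu)$ is arbitrarily close to the value $(1,0)$ of linear functions.

### 1.1 Model

Let $\mathcal E$ be a set of $n$ resources. A *cost function* is a non-decreasing function $f:2^{\mathcal E}\to\mathbb R_+$ with $f(\emptyset)=0$. A set function $g$ is *supermodular* if $g(S)+g(T)\le g(S\cup T)+g(S\cap T)$ for all $S,T$. Every function with monotone gradient is supermodular on 0/1 vectors, so a lower bound against supermodular functions applies to all of them.

We measure the use of a surrogate $g$ in two ways.

- We say that $g$ *approximates $f$ within $D$* if $f\le g\le Df$.
- More leniently, we may only ask that the minimizers of $g$ under covering constraints be cheap for $f$. This allows surrogates such as powers of $f$, which is how $\ell_p$-norms are usually handled.

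The second requirement needs a growth condition. Indeed, if $f$ is strictly increasing, then $\exp(Cf)-1$ is supermodular for large $C$ and has the same minimizers (see [5]). We say that a cost function $g$ has *moderate growth* if

$$0<g(\mathcal E)\le \exp(\sqrt n)\cdot\max_{e}g(\{e\}).$$

### 1.2 Contribution

▶ **Theorem 1.** *(Informal) Fix $\lambda>1$ and $0<\mu<1$. For large $n$, there is a cost function $f$ with $(\lambda,\mu)$-locally-smooth multilinear extension that is at distance $n^{\Omega(1)}$ from every supermodular function. For every supermodular cost function $g$ of moderate growth, there is an instance of row sparsity at most two on which all integral minimizers of $g$ are a factor $n^{\Omega(1)}$ from optimal for $f$.*

Section 4 gives the complementary upper bounds. For fixed parameters, the largest distance from a locally smooth cost function to the supermodular functions is at most $\lambda$ if $\mu=0$, and it is $n^{\Theta(1)}$ if $\lambda>1$ and $0<\mu<1$. The multilinear extension is always within $\lambda/(1-\mu)$ of a convex function. Thus the additional reach of local smoothness comes from non-monotone gradients, and non-convexity contributes only a constant factor.

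**Example.** Take $\lambda=1.01$ and $\mu=0.01$. On 0/1 constraints of row sparsity two, a deterministic online algorithm maintains an integral solution that is $2.07$-competitive for $f$ (Proposition 11). On the same class of instances, an offline algorithm that exactly minimizes a fixed supermodular cost function of moderate growth loses a polynomial factor.

**Technique.** We build two random product sets $X$ and $Y$ with $L=\Theta(\log n)$ coordinates. The set $Y$ arises from $X$ by $L$ exchanges, none of which decreases the expectation of a supermodular function. Our objective decreases by a constant factor at each exchange. The main work is to show that these $L$ violations of supermodularity do not accumulate in $\lambda$ and $\mu$. We use a tree code, through which the later coordinates of $X$ record the earlier ones, and a covering lemma whose constant is independent of $L$.

### 1.3 Applications

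**Convex objectives with monotone gradients.** On 0/1 vectors, the objectives of [1] are locally smooth. Our objective shows that the converse fails even up to a small polynomial factor and a change of power. It is a power of a monotone norm, and this norm is polynomially far from every $\nu$-supermodular norm of [11] with $\nu\le\sqrt n/\ln n$.

**Online covering.** The objective is nevertheless easy to optimize online, with ratios that do not depend on $n$.

### 1.4 Related work

Local smoothness is due to [20], and we use the version stated in [12, Definition 2]. It implies the single-point inequality in the preprint of [20], so Theorem 1 holds under either definition. Predictions were added to the linear framework by [2], to the locally smooth framework by [12], and to the convex framework by [9], who describe the last two settings as incomparable. Our results concern the objectives and do not involve predictions.

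The closest work is [11]. It approximates every symmetric norm by a norm with a supermodular power, and it shows that some monotone norms have no good approximation of this kind [11, Lemma 1.11]. That lower bound imposes no smoothness on the norm. The familiar objectives without monotone gradients are sums of norms over blocks ([14, 10]), and they do not answer our question. For example, take any power $p\ge1$ of the number of rows of an $m\times m$ array that a set meets. By Proposition 12, applied at the point with all entries $1/m$, this function needs $\lambda/(1-\mu)\ge(m/2)^p$. Approximation between other classes of set functions was studied by [7]. The prices in our proof are related to population monotonic allocations ([18]) and summable cost shares ([16]).

Several tools are borrowed. Tree codes are due to [17]. The single exchange step is a case of the classical comparison with comonotone variables ([19]). The greedy selection in Lemma 5 follows the covering lemmas for maximal functions ([6]), and the split into spread and concentrated mass resembles the density-restoring argument of [8]. Iterating a small obstruction over many coordinates is inspired by [15].

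## 2 Preliminaries

**Multilinear extension.** For $x\in[0,1]^{\mathcal E}$, let $R(x)$ contain each resource $e$ independently with probability $x_e$. The multilinear extension of $f$ is $F(x)=\mathbb E f(R(x))$. Its partial derivative $\nabla_eF(x)$ is the expected marginal cost of $e$ with respect to $R(x)\setminus\{e\}$. Throughout, $\lambda\ge1$ and $\mu\ge0$.

▶ **Definition 2** ([20, 12]). *$F$ is $(\lambda,\mu)$-locally-smooth if, for all $S\subseteq\mathcal E$ and all vectors $x^e\in[0,1]^{\mathcal E}$ with $e\in S$,*

$$\sum_{e\in S}\nabla_eF(x^e)\le\lambda f(S)+\mu F\Big(\bigvee_{e\in S}x^e\Big),$$

*where $\bigvee$ is the coordinatewise maximum.*

We then also call $f$ locally smooth. Define the largest marginal cost below $T$ as

$$\Delta_e(T)=\max_{T'\subseteq T\setminus\{e\}}\big(f(T'\cup\{e\})-f(T')\big).$$

It is non-decreasing in $T$. The next lemma is proved in Appendix A.

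▶ **Lemma 3.** *A cost function $f$ is $(\lambda,\mu)$-locally-smooth if and only if*

$$\sum_{e\in S}\Delta_e(T)\le\lambda f(S)+\mu f(T)\qquad\text{for all }S,T\subseteq\mathcal E.\tag{1}$$

**Covering problem.** A 0/1 covering constraint has the form $\sum_{e\in C}x_e\ge1$ for a non-empty set $C$. The row sparsity $d$ is the largest size of such a set. Online, the constraints arrive one at a time and the variables can only increase.

**Notation.** All vectors are non-negative, and $x(B)=\sum_{v\in B}x(v)$. For $p>1$ we write $p'=p/(p-1)$.

## 3 A Locally Smooth Objective Far from Supermodularity

**Parameters.** Fix $1<p\le2$ and $0<\delta\le1$, and set

$$\rho=1+\delta,\qquad \beta=\delta/4,\qquad \theta=\delta/\rho^2,\qquad \varepsilon=\theta^{p'}/2 .$$

Choose a prime $q$ so large that

$$\zeta:=\frac{q^{-1/(4p')}}{\beta\varepsilon^2}\le\frac\delta4 .\tag{2}$$

In particular, $q^{p-1}\ge4$. Let $M=\lceil 4q/\delta\rceil$ and $t=4M$. None of these constants depends on the depth $L\ge0$ used below.

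**Boxes.** Let $U=[M]\times\mathbb F_q^t\times\mathbb F_q$ and $s=Mq^t=|U|/q$. The first component divides $U$ into $M$ *blocks*. Let $\Gamma=\mathbb F_q^M$. For a *label* $\ell\in\mathbb F_q^t$ and a *letter* $b\in\Gamma$, define

$$H(\ell,b)=\{(i,z,\langle\ell,z\rangle+b_i): i\in[M],\ z\in\mathbb F_q^t\}\subseteq U .$$

These sets have size $s$ and two further properties.

- For a fixed label, the $q$ values of $b_i$ partition block $i$ into $q$ equal parts.
- Two such sets with different labels meet in exactly $s/q$ points.

For a word $h\in\Gamma^r$, let $h^{-k}$ be $h$ without its last $k$ letters. The labels are supplied by a tree code, whose standard existence proof is in Appendix A.

▶ **Lemma 4.** *There is a map $\ell$ from the words over $\Gamma$ of length less than $L$ to $\mathbb F_q^t$ with the following property. Suppose that $h,h'\in\Gamma^r$, with $r\le L$, have a longest common prefix of length $r-k$, where $k\ge2$. Then $\ell(h_{<i})\ne\ell(h'_{<i})$ for at least $k/4$ indices $i\in\{r-k+2,\dots,r\}$.*

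The *box* of $h\in\Gamma^r$ is

$$A(h)=\prod_{i=1}^rH(\ell(h_{<i}),h_i)\subseteq U^r .$$

The box of the empty word is the one-point set $U^0$. The boxes of length $r$ cover $U^r$. For $h,h'$ as in Lemma 4,

$$A(h)\cap A(h')=A(h^{-k})\times W\quad\text{for some }W\subseteq U^k\text{ with }|W|\le s^kq^{-k/4}.\tag{3}$$

Two words are *siblings* if they have the same length and agree except possibly in the last letter. We write $[h]$ for the sibling class of $h$. The empty word forms a class by itself.

**Patterns.** A *pattern* of length $k$ is a word $\pi\in(U\cup\{*\})^k$. A point $u\in U^k$ *matches* $\pi$ if it agrees with $\pi$ at every position without a star. For a vector $x$ on $U^r$ with $r\ge k$, define a vector on $U^{r-k}$ and a weight by

$$x^\pi(v)=\sum_{u\text{ matches }\pi}x(v,u),\qquad \omega(\pi)=(\beta s^{p-1})^{\#\{i\,:\,\pi_i\ne*\}} .$$

Then $(x^\pi)^\sigma=x^{\sigma\pi}$ and $\omega(\sigma\pi)=\omega(\sigma)\omega(\pi)$. The all-star pattern $*^k$ has weight $1$.

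**Objective.** For a vector $x$ on $U^r$, let

$$\Phi_r(x)=\max\Big\{\sum_{h\in\Gamma^r}x(B_h)^p:\ \text{the sets }B_h\subseteq A(h)\text{ are pairwise disjoint}\Big\}.$$

For a vector $x$ on $U^L$, let

$$\Psi_r(x)=\sum_{|\pi|=L-r}\omega(\pi)\,\Phi_r(x^\pi),\qquad \Psi(x)=\sum_{r=0}^Lw_r\Psi_r(x),$$

where $w_0=1$ and $w_r=\delta\rho^{r-1}$ for $r\ge1$. Note that $\sum_rw_r=\rho^L$ and $w_{r+1}\le\rho w_r$.

Each $\Phi_r^{1/p}$ is a maximum of monotone seminorms, and $\Psi(x)\ge x(U^L)^p$. Hence $\Psi^{1/p}$, extended to signed vectors by taking absolute values, is a monotone norm. Mass that lies in a long box is expensive. The patterns also make mass expensive when it is concentrated in its last coordinates.

**Regular words.** Let $x$ be a vector on $U^r$ and let $h\in\Gamma^r$. For $0\le k\le r$, put

$$m_k(h,x)=\sum_{|\sigma|=k}\omega(\sigma)\,x^\sigma\big(A(h^{-k})\big)^p .$$

Thus $m_0(h,x)=x(A(h))^p$. We call $h$ *regular for $x$* if $m_0(h,x)\ge\varepsilon^km_k(h,x)$ for all $1\le k\le r$. For a sibling class $\mathcal F$, let $a_{\mathcal F}(x)$ be the largest value of $x(A(h))$ over the regular words $h\in\mathcal F$, or $0$ if there is none.

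The first lemma says that regular boxes from different classes carry almost disjoint mass.

▶ **Lemma 5.** *For every vector $x$ on $U^r$, we have $\sum_{\mathcal F}a_{\mathcal F}(x)^p\le\rho^p\,\Phi_r(x)$, where the sum is over the sibling classes in $\Gamma^r$.*

**Proof.** From each class with $a_{\mathcal F}(x)>0$, choose a regular word attaining this value. List these words as $h^1,h^2,\dots$ by non-increasing mass, and let $B_i=A(h^i)\setminus\bigcup_{j<i}A(h^j)$. The sets $B_i$ are disjoint, so it suffices to prove $x(B_i)\ge x(A(h^i))/\rho$. We use induction on $i$.

Write $h=h^i$ and $a=x(A(h))$. An earlier word is not a sibling of $h$. Its longest common prefix with $h$ therefore has length $r-k$ for some $2\le k\le r$. Fix such a $k$.

We first count these earlier words. Their boxes lie in $A(h^{-k})\times U^k$. By regularity of $h$ and the term $\sigma=*^k$ of $m_k(h,x)$, this set has mass at most $\varepsilon^{-k/p}a\le\varepsilon^{-k}a$. By induction, each of the words contributes to it a disjoint set $B_j$ of mass at least $a/\rho$. So there are at most $\rho\varepsilon^{-k}$ of them.

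Next we bound the overlap with one of them. The star-free terms of $m_k(h,x)$ and regularity give

$$\sum_{u\in U^k}x^u(A(h^{-k}))^p\le(\beta\varepsilon s^{p-1})^{-k}a^p .$$

By (3) and Hölder's inequality,

$$x\big(A(h)\cap A(h^j)\big)\le\big(s^kq^{-k/4}\big)^{1/p'}(\beta\varepsilon s^{p-1})^{-k/p}\,a\le q^{-k/(4p')}(\beta\varepsilon)^{-k}a .$$

By (2), the earlier boxes together remove from $A(h)$ a mass of at most

$$\rho a\sum_{k\ge2}\zeta^k\le\rho a\,\delta/4\le a\delta/\rho .$$

The remaining mass is at least $a(1-\delta/\rho)=a/\rho$. ◀

The second lemma bounds the mass of an arbitrary box by regular ones.

▶ **Lemma 6.** *For every vector $x$ on $U^r$ and every $h\in\Gamma^r$,*

$$x(A(h))^p\le\sum_{k=0}^r(2\varepsilon)^k\sum_{|\sigma|=k}\omega(\sigma)\,a_{[h^{-k}]}(x^\sigma)^p .$$

**Proof.** Write $m_k=m_k(h,x)$, and let $\bar m_k$ be the inner sum in the statement. If $h^{-k}$ is regular for $x^\sigma$, then $m_0(h^{-k},x^\sigma)\le a_{[h^{-k}]}(x^\sigma)^p$. Otherwise,

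$$m_0(h^{-k},x^\sigma)\le\sum_{j=1}^{r-k}\varepsilon^jm_j(h^{-k},x^\sigma).$$

Concatenation of patterns gives $\sum_{|\sigma|=k}\omega(\sigma)m_j(h^{-k},x^\sigma)=m_{k+j}$. Hence

$$m_k\le\bar m_k+\sum_{j=1}^{r-k}\varepsilon^jm_{k+j}.$$

Multiply this inequality by $c_k$, where $c_0=1$ and $c_k=2^{k-1}\varepsilon^k$ for $k\ge1$, and sum over $k$. Since $\sum_{k<i}c_k\varepsilon^{i-k}=c_i$ for every $i\ge1$, the terms $m_1,\dots,m_r$ cancel. What remains is $m_0\le\sum_kc_k\bar m_k\le\sum_k(2\varepsilon)^k\bar m_k$. ◀

**Prices.** For a vector $x$ on $U^r$, define the maximal function

$$\mathcal M_rx(v)=\max\{x(A(h)):h\in\Gamma^r,\ v\in A(h)\}.$$

For a vector $x$ on $U^L$ and a resource $e\in U^L$, define the price

$$G_e(x)=p\sum_{r=0}^Lw_r\sum_{\substack{|\pi|=L-r\\ e_{>r}\text{ matches }\pi}}\omega(\pi)\,\big(\mathcal M_rx^\pi(e_{\le r})\big)^{p-1}.$$

Prices are non-decreasing in $x$. They play the role of a monotone gradient.

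▶ **Lemma 7.** *For every depth $L\ge0$, the following hold.*

1. *If $e\notin T$, then $\Psi(\mathbf 1_{T\cup\{e\}})-\Psi(\mathbf 1_T)\le G_e(\mathbf 1_{T\cup\{e\}})$.*
2. *For all vectors $x,y$ on $U^L$, we have $\langle G(x),y\rangle\le\rho^3p\,\Psi(x)^{1/p'}\Psi(y)^{1/p}$.*

**Proof. Marginal costs.** Fix $r$ and a pattern $\pi$ of length $L-r$. Removing $e$ changes $z=\mathbf 1_{T\cup\{e\}}^\pi$ only if $e_{>r}$ matches $\pi$. In that case it lowers $z$ by one at the point $v=e_{\le r}$. Keep the disjoint sets that attain $\Phi_r(z)$. At most one of them, say $B_h$, contains $v$. Its term decreases by at most $p\,z(B_h)^{p-1}\le p(\mathcal M_rz(v))^{p-1}$. Summing over $r$ and $\pi$ proves the first claim.

**One level.** For a vector $y$ on $U^j$, let $\Phi_j^-(y)=\Phi_{j-1}(y^*)$ if $j\ge1$, and let $\Phi_0^-=\Phi_0$. For any numbers $z_{\mathcal F}\ge0$ indexed by the sibling classes in $\Gamma^j$, we claim that

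$$\sum_{v\in U^j}y(v)\max_{h:\,v\in A(h)}z_{[h]}^{1/p'}\le\Big(\sum_{\mathcal F}z_{\mathcal F}\Big)^{1/p'}\Phi_j^-(y)^{1/p}.\tag{4}$$

For $j=0$ this is an equality. For $j\ge1$, identify each class with its common prefix $h'\in\Gamma^{j-1}$. Assign each point of $U^{j-1}$ to a word $h'$ whose box contains it and whose value $z_{h'}$ is largest. This gives disjoint sets $B_{h'}\subseteq A(h')$. The left-hand side of (4) is at most $\sum_{h'}z_{h'}^{1/p'}y^*(B_{h'})$, and Hölder's inequality proves (4).

Now let $x,y$ be vectors on $U^r$. For a class $\mathcal F$ in $\Gamma^{r-k}$, put

$$z^k_{\mathcal F}=\sum_{|\sigma|=k}\omega(\sigma)a_{\mathcal F}(x^\sigma)^p .$$

Raise Lemma 6 to the power $1/p'$. Since this power is subadditive and $(2\varepsilon)^{1/p'}=\theta$,

$$x(A(h))^{p-1}\le\sum_{k=0}^r\theta^k\big(z^k_{[h^{-k}]}\big)^{1/p'}.$$

If $v\in A(h)$, then $v_{\le r-k}\in A(h^{-k})$. We can therefore apply (4) to $y^{*^k}$ for each $k$, and bound $\sum_{\mathcal F}z^k_{\mathcal F}$ by Lemma 5. This yields

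$$\big\langle(\mathcal M_rx)^{p-1},y\big\rangle\le\rho^{p-1}\sum_{k=0}^r\theta^k\Big(\sum_{|\sigma|=k}\omega(\sigma)\Phi_{r-k}(x^\sigma)\Big)^{1/p'}\Phi^-_{r-k}\big(y^{*^k}\big)^{1/p}.\tag{5}$$

**All levels.** Let $x,y$ be vectors on $U^L$. By definition,

$$\langle G(x),y\rangle=p\sum_rw_r\sum_{|\pi|=L-r}\omega(\pi)\big\langle(\mathcal M_rx^\pi)^{p-1},y^\pi\big\rangle .$$

Write $j=r-k$ and $j^-=\max\{j-1,0\}$. Then

$$\sum_{\pi}\omega(\pi)\sum_{|\sigma|=k}\omega(\sigma)\Phi_j(x^{\sigma\pi})=\Psi_j(x),\qquad \sum_\pi\omega(\pi)\Phi_j^-\big(y^{*^k\pi}\big)\le\Psi_{j^-}(y).$$

The inequality holds because its left-hand side consists of some of the terms of $\Psi_{j^-}(y)$. Apply (5) to $x^\pi,y^\pi$, use Hölder's inequality over $\pi$, and recall that $w_{j+k}\le\rho^kw_j$. We obtain

$$\langle G(x),y\rangle\le p\rho^{p-1}\sum_{k\ge0}(\theta\rho)^k\sum_{j=0}^Lw_j\,\Psi_j(x)^{1/p'}\Psi_{j^-}(y)^{1/p}.$$

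The geometric series equals $\rho$. Moreover, $w_0+w_1=\rho w_0$ and $w_j=\rho w_{j-1}$ for $j\ge2$, so $\sum_jw_j\Psi_{j^-}(y)\le\rho\Psi(y)$. Hölder's inequality over $j$ now gives the second claim with the constant $\rho^{p+1/p}\le\rho^3$. ◀

**Two random sets.** Let $X=A(b)$, where $b$ is uniform in $\Gamma^L$. Let $Y=R_1\times\dots\times R_L$, where each $R_i\subseteq U$ is a union of blocks. Each block is included in each $R_i$ with probability $1/q$, independently of everything else.

▶ **Lemma 8.** *Every supermodular function $g$ on the subsets of $U^L$ satisfies $\mathbb Eg(X)\le\mathbb Eg(Y)$.*

**Proof.** Let $\tilde g$ be supermodular, let $C_1,\dots,C_q$ partition a set $C$, and let $T$ be disjoint from $C$. Then

$$\sum_{j=1}^q\big(\tilde g(T\cup C_j)-\tilde g(T)\big)\le\tilde g(T\cup C)-\tilde g(T).$$

So the expectation of $\tilde g$ does not decrease if a uniformly random part $C_j$ is replaced by a set that equals $C$ with probability $1/q$ and is empty otherwise.

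Let $Z_r=A(b_{\le r})\times R_{r+1}\times\dots\times R_L$, so that $Z_L=X$ and $Z_0=Y$. Condition on $b_{<r}$ and $R_{r+1},\dots,R_L$. The function

$$\tilde g(W)=g\big(A(b_{<r})\times W\times R_{r+1}\times\dots\times R_L\big)$$

is supermodular on the subsets of $U$. The set $H(\ell(b_{<r}),b_r)$ takes an independent uniform part of each block. Replacing these parts one block at a time turns it into $R_r$. Hence $\mathbb Eg(Z_r)\le\mathbb Eg(Z_{r-1})$. ◀

▶ **Lemma 9.** *Let $\tau=2(1+\delta/2)^Ls^{pL}$ and $\alpha=\rho/(1+\delta/2)>1$. Then every outcome of $X$ satisfies $\Psi(\mathbf 1_X)\ge\alpha^L\tau/2$. Furthermore, $\mathbb E\Psi(\mathbf 1_Y)\le\tau$ and $\Psi(\mathbf 1_{U^L})\le|U|^L\tau$.*

**Proof.** The all-star pattern and the box $A(b_{\le r})$ show that $\Psi_r(\mathbf 1_X)\ge s^{pL}$. Hence $\Psi(\mathbf 1_X)\ge\rho^Ls^{pL}=\alpha^L\tau/2$.

Every set $H(\ell,b)$ contains exactly a $1/q$ fraction of $R_i$. Thus every box of length $r$ contains a $q^{-r}$ fraction of $R_1\times\dots\times R_r$, and

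$$\Phi_r(\mathbf 1_{R_1\times\dots\times R_r})\le q^{-r(p-1)}\prod_{i\le r}|R_i|^p .$$

The sum over patterns factors over the remaining coordinates, and each contributes $|R_i|^p+\beta s^{p-1}|R_i|$. With $\xi_i=|R_i|/s$, we obtain

$$\Psi_r(\mathbf 1_Y)\le q^{-r(p-1)}s^{pL}\prod_{i=1}^L(\xi_i^p+\beta\xi_i).\tag{6}$$

The variables $\xi_i$ are independent, with mean $1$ and variance at most $q/M\le\delta/4$. Since $p\le2$, we have $\mathbb E(\xi_i^p+\beta\xi_i)\le1+\delta/2$. Also $\sum_rw_rq^{-r(p-1)}\le\sum_r(2/4)^r\le2$. This proves the second claim.

For the third, apply (6) to the outcome $Y=U^L$, where $\xi_i=q$. It gives $\Psi(\mathbf 1_{U^L})\le2(2q^2)^Ls^{pL}$, and $2q^2\le|U|$. ◀

▶ **Theorem 1.** *Let $\lambda>1$ and $0<\mu<1$. There are $c>0$ and $p\in(1,2]$ such that, for every sufficiently large $n$, there is a monotone norm $N$ on $\mathbb R^n$ for which $f(S)=N(\mathbf 1_S)^p$ has the following properties.*

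1. *The multilinear extension of $f$ is $(\lambda,\mu)$-locally-smooth.*
2. *If $g$ is supermodular and $f\le g\le Df$, then $D\ge n^c$.*
3. *For every supermodular cost function $g$ of moderate growth, there is a system of 0/1 covering constraints of row sparsity at most two with the following property. Every feasible set that minimizes $g$ has $f$-cost at least $n^c$ times the minimum $f$-cost of a feasible set, and this minimum is positive.*

**Proof.** Choose $p$ close enough to $1$ and $\delta$ small enough that

$$\rho^3(2p-1)\le\lambda,\qquad 2\rho^3(p-1)\le\mu .$$

Let $L$ be the largest integer with $n_0:=|U|^L\le n^{1/5}$, and let $m=\lfloor n/n_0\rfloor$. Let $\mathcal E$ consist of $m$ copies of $U^L$ and $n-mn_0$ single resources. Treat each single resource as a copy of the construction of depth $0$. Define $N(x)^p$ as the sum of $\Psi$ over all copies.

By the choice of $L$, we have $\alpha^L\ge n^{2c}/\alpha$ with $c=\ln\alpha/(10\ln|U|)$. Hence $\alpha^L/16\ge n^c$ for large $n$.

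**Local smoothness.** By Hölder's inequality over the copies, Lemma 7 holds for $N^p$ with the same constant. Prices are non-decreasing, so its first part gives $\Delta_e(T)\le G_e(\mathbf 1_T+\mathbf 1_S)$ for $e\in S$. Write $a=N(\mathbf 1_T)$ and $b=N(\mathbf 1_S)$. The second part and the triangle inequality give

$$\sum_{e\in S}\Delta_e(T)\le\rho^3p\,(a+b)^{p-1}b .\tag{7}$$

By Young's inequality and $p\le2$,

$$p(a+b)^{p-1}b\le(p-1)(a+b)^p+b^p\le2(p-1)a^p+(2p-1)b^p .$$

So (1) holds, and Lemma 3 proves the first claim.

**Approximation.** Let $\hat X$ and $\hat Y$ be the unions of independent samples of $X$ and of $Y$, one in each of the $m$ copies of $U^L$. Applying Lemma 8 to one copy at a time gives $\mathbb Eg(\hat X)\le\mathbb Eg(\hat Y)$ for every supermodular $g$. If $f\le g\le Df$, then Lemma 9 yields

$$m\alpha^L\tau/2\le\mathbb Eg(\hat X)\le\mathbb Eg(\hat Y)\le Dm\tau .$$

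Therefore $D\ge\alpha^L/2\ge n^c$.

**Minimizers.** Call a set *cheap* if its $f$-cost is at most $2m\tau$. All singletons are cheap, by Lemma 9 and $n_0\le m$. The cost $f(\hat Y)$ is a sum of $m$ independent variables in $[0,n_0\tau]$, each of mean at most $\tau$. By the Chernoff bound, for large $n$,

$$\Pr[\hat Y\text{ is not cheap}]\le\exp\big(-m/(3n_0)\big)\le\exp(-\sqrt n).$$

Let $T$ maximize $g$ among the cheap sets. Moderate growth gives $g(T)>0$ and

$$\mathbb Eg(\hat X)\le\mathbb Eg(\hat Y)\le g(T)+\exp(-\sqrt n)\,g(\mathcal E)\le2g(T).$$

Fix an outcome of $\hat X$ with $g(\hat X)\le2g(T)$. Divide the $m$ copies into three groups of at least $m/4$ copies each. A supermodular cost function is superadditive on disjoint sets. So the part $S$ of $\hat X$ in one of the groups satisfies $g(S)\le\frac23g(T)<g(T)$. On the other hand,

$$f(S)\ge\frac m4\cdot\frac{\alpha^L\tau}2\ge\frac{\alpha^L}{16}f(T)\ge n^cf(T).$$

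For every $e\in S$ and $e'\in T$, impose the constraint that the solution meets $\{e,e'\}$. A set is feasible exactly when it contains $S$ or contains $T$. Since $g(S)<g(T)$, a minimizer of $g$ cannot contain $T$. It therefore contains $S$, and its $f$-cost is at least $n^cf(T)$. Both sets are non-empty, so the minimum $f$-cost is positive and at most $f(T)$. ◀

### 3.1 Applications

The proofs for this subsection are in Appendix B.

#### 3.1.1 Convex Objectives with Monotone Gradients

**Problem.** The framework of [1] applies to *$\nu$-bounded* functions, where $\nu\ge1$. These are differentiable, convex, non-decreasing functions $\varphi:\mathbb R_+^n\to\mathbb R_+$ with $\varphi(0)=0$, a monotone gradient, and $\langle\nabla\varphi(x),x\rangle\le\nu\varphi(x)$. A monotone norm is *$\nu$-supermodular* ([11]) if its $\nu$-th power has increasing marginals. We compare both classes with the locally smooth functions.

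▶ **Proposition 10.**

1. *If $\varphi$ is $\nu$-bounded and $0<\eta<1$, then $S\mapsto\varphi(\mathbf 1_S)$ is $\big(\eta^{1-\nu},(1-\eta)^{1-\nu}-1\big)$-locally-smooth.*
2. *Let $f$, $N$, $c$ and $p$ be as in Theorem 1, and let $\nu\le\sqrt n/\ln n$. The third claim of Theorem 1 applies to $g(S)=\varphi(\mathbf 1_S)$ for every non-zero $\nu$-bounded $\varphi$. Moreover, no $\nu$-supermodular norm approximates $N$ within a factor below $n^{c/p}$.*

#### 3.1.2 Online Covering

**Problem.** Constraints with 0/1 coefficients arrive online, and we must maintain a feasible set of resources. The following bound adapts the primal-dual rule of [3] (see also [13]). It shows that the instances in Theorem 1 are easy when $\mu<1/2$.

▶ **Proposition 11.** *Let $f$ be a $(\lambda,\mu)$-locally-smooth cost function with $d\mu<1$. There is a deterministic integral online algorithm that is $\frac{d\lambda}{1-d\mu}$-competitive on 0/1 constraints of row sparsity at most $d$.*

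Large sparsity is covered by the fractional algorithm of [20, 12]. Indeed, $(a+b)^{p-1}b\le a^{p-1}b+b^p$, so (7) and Young's inequality show that our single function $f$ is $(O(\mu'^{\,1-p}),\mu')$-locally-smooth for every $\mu'\in(0,1)$. The constant is independent of $n$. That algorithm needs $\mu'=\Theta(1/\log d)$, and its stated guarantee then becomes $O(\log^pd)$ for $d\ge2$.

## 4 Upper Bounds

The *convex closure* $\check f(x)$ is the minimum of $\mathbb Ef(Z)$ over the random sets $Z$ with marginals $x$. It is convex and agrees with $f$ on 0/1 vectors. The following bound is implicit in the dual fitting of [20].

▶ **Proposition 12.** *If $f$ is a $(\lambda,\mu)$-locally-smooth cost function with $\mu<1$, then $\check f\le F\le\frac{\lambda}{1-\mu}\check f$ on $[0,1]^n$.*

**Proof.** The first inequality holds because $R(x)$ has marginals $x$. For the second, let $Z$ be any random set with marginals $x$. Then

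$$F(x)=\int_0^1\langle\nabla F(ux),x\rangle\,du=\int_0^1\mathbb E\sum_{e\in Z}\nabla_eF(ux)\,du\le\lambda\,\mathbb Ef(Z)+\mu F(x),$$

by Definition 2 and the monotonicity of $F$. ◀

The next bound shows that the gap in Theorem 1 has the right form, and that the assumption $\mu>0$ is necessary.

▶ **Proposition 13.** *Let $f$ be a $(\lambda,\mu)$-locally-smooth cost function with $\mu<1$, and let $K=\lambda/(1-\mu)$. Some linear function approximates $f$ within $\lambda K^{\lceil\log_2n\rceil}$. If $\mu=0$, some linear function approximates $f$ within $\lambda$.*

**Proof.** Let $w(S)=\sum_{e\in S}f(\{e\})$. Inequality (1) with $T=\emptyset$ gives $w\le\lambda f$. It also gives

$$f(S\cup T)-f(T)\le\sum_{e\in S}\Delta_e(S\cup T)\le\lambda f(S)+\mu f(S\cup T).$$

Hence $f(S\cup T)\le K(f(S)+f(T))$. Repeated halving yields $f\le K^{\lceil\log_2n\rceil}w$, which proves the first claim. If $\mu=0$, then $f(S)\le\sum_{e\in S}\Delta_e(\mathcal E)\le\lambda f(S)$. ◀

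## 5 Conclusion

For every $\lambda>1$ and $0<\mu<1$, local smoothness admits objectives that are polynomially far from all functions with monotone gradient, although they are close to convex functions. Our exponent $c$ is very small, and we did not optimize it. Its true dependence on $(\lambda,\mu)$ remains open, as does the boundary case $\lambda=1$, $\mu>0$. It would also be interesting to find a scheduling or routing cost that exhibits the separation.

# Appendix

## A Omitted proofs in Sections 2 and 3

**Proof of Lemma 3.** Suppose that $F$ is locally smooth. For each $e\in S$, let $T_e\subseteq T\setminus\{e\}$ attain $\Delta_e(T)$, and take $x^e=\mathbf 1_{T_e}$. Then $\nabla_eF(x^e)=\Delta_e(T)$ and $F(\bigvee_ex^e)\le f(T)$. This gives (1).

Conversely, let $x=\bigvee_{e\in S}x^e$. Coupling $R(x^e)\subseteq R(x)$ shows that $\nabla_eF(x^e)\le\mathbb E\,\Delta_e(R(x))$. Apply (1) with $T=R(x)$ and take expectations. ◀

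**Proof of Lemma 4.** Choose independent uniform matrices $P_1,\dots,P_L\in\mathbb F_q^{t\times M}$, and set

$$\ell(h_1\cdots h_j)=\sum_{i=1}^jP_{j+1-i}\,h_i .$$

Consider a word $v$ of length $j<L$ with $v_1\ne0$. The label of its $i$-th prefix is $P_iv_1$ plus a function of $P_1,\dots,P_{i-1}$. So the labels of its $j$ non-empty prefixes are independent and uniform. The probability that at least $j/2$ of them vanish is at most $2^jq^{-tj/2}$.

There are at most $q^{Mj}$ such words. Since $t=4M$ and $q^M>4$, the total probability over all words and lengths is at most $\sum_{j\ge1}(2q^{-M})^j<1$. Fix matrices for which none of these events occurs.

Given $h$ and $h'$, let $v=(h_i-h'_i)_{r-k<i<r}$. This word has length $k-1$ and a non-zero first letter. For $r-k+2\le i\le r$, the differences $\ell(h_{<i})-\ell(h'_{<i})$ are exactly the labels of the non-empty prefixes of $v$. More than $(k-1)/2\ge k/4$ of them are non-zero. ◀

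## B Applications in Section 3

### B.1 Convex Objectives with Monotone Gradients

**Proof of Proposition 10.** The growth condition gives $\varphi(ux)\le u^\nu\varphi(x)$ for $u\ge1$.

For the first claim, the monotone gradient gives

$$\sum_{e\in S}\Delta_e(T)\le\sum_{e\in S}\big(\varphi(\mathbf 1_T+\mathbf 1_{\{e\}})-\varphi(\mathbf 1_T)\big)\le\varphi(\mathbf 1_T+\mathbf 1_S)-\varphi(\mathbf 1_T).$$

By convexity and growth,

$$\varphi(\mathbf 1_T+\mathbf 1_S)\le(1-\eta)^{1-\nu}\varphi(\mathbf 1_T)+\eta^{1-\nu}\varphi(\mathbf 1_S).$$

Lemma 3 completes the proof of this claim.

For the second, $g(S)=\varphi(\mathbf 1_S)$ is a supermodular cost function. By growth and convexity,

$$g(\mathcal E)\le n^\nu\varphi(\mathbf 1_{\mathcal E}/n)\le n^\nu\max_eg(\{e\}).$$

Also $g(\mathcal E)>0$, since otherwise monotonicity and growth would force $\varphi=0$. As $n^\nu\le\exp(\sqrt n)$, the function $g$ has moderate growth.

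If $\|\cdot\|$ is a $\nu$-supermodular norm, then $g(S)=\|\mathbf 1_S\|^\nu$ is a supermodular cost function, and it has moderate growth by the triangle inequality. Suppose that $N\le\|\cdot\|\le DN$ on non-negative vectors. Then every minimizer of $g$ is $D^p$-approximate for $f$. Theorem 1 gives $D^p\ge n^c$. ◀

### B.2 Online Covering

**Proof of Proposition 11.** Maintain a set $T$, initially empty, and a payment $y_e$ for each resource, initially zero. When a constraint $C$ with $C\cap T=\emptyset$ arrives, raise $y_e$ for all $e\in C$ at unit rate until $y_e=\Delta_e(T)$ for some $e\in C$. Add this resource to $T$. Since $\Delta_e$ is non-decreasing, the invariant $y_e\le\Delta_e(T)$ holds throughout.

Let $\Lambda$ be the total time during which payments rise, and let $S^*$ be an optimal solution. Each added resource increases $f$ by at most its payment, so $f(T)\le\sum_ey_e\le d\Lambda$. Every constraint meets $S^*$, so by (1),

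$$\Lambda\le\sum_{e\in S^*}y_e\le\sum_{e\in S^*}\Delta_e(T)\le\lambda f(S^*)+\mu f(T).$$

Combining the two bounds gives $f(T)\le\frac{d\lambda}{1-d\mu}f(S^*)$. ◀
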